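# Queue or lounge: whether to build, and how large, at every load

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sultana, Agarwal and Kavitha introduced an M/M/1 queue with a lounge facility (LF) and bounded-rational customers. The system designs the LF to minimize $E[Q^2+\omega L^2]$, where $Q$ and $L$ are the queue and lounge sizes. They solved this problem when $\mu-\lambda\le\nu$, with $\lambda,\mu,\nu$ the arrival, service and lounge-return rates. In that regime the customers accept at most one lounge seat.

We remove this restriction. For every load $\rho=\lambda/\mu<1$ and every $\nu>0$, we find in closed form the exact weight $\omega$ below which an LF is beneficial. We show that the optimal capacity is non-increasing in $\omega$, and give an explicit rule that locates it within $C/(1-\rho)$ seats, where $C$ is an absolute constant. At high load, when the largest acceptable capacity is $o(1/(1-\rho))$, we also obtain asymptotically exact estimates of all the critical weights. As a by-product, we prove the conjectured small-$\nu$ approximation, with its exact order of error.

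## I. Introduction

Strategic queueing, which began with Naor [2], studies how customers react to congestion and how a system should anticipate their reaction; see [3]. One possible reaction is to step aside and return later. Retrial queues model this with an orbit, and in their orbital-search variants an idle server fetches a customer from it; see [4]. Juneja and Manjunath [5] studied customers who start in a lounge and choose when to join the queue.

Our starting point is the model of Sultana, Agarwal and Kavitha [1]. There, each arriving customer sees both the queue and the lounge and chooses between them using pessimistic fluid estimates. By setting the comfort of the lounge, the system can induce any capacity up to $K=\lceil(\mu-\lambda)/\nu\rceil$.

The design theorem [1, Theorem 2] covers $K=1$: an LF is beneficial exactly when $\omega<(3-\rho)/(1-\rho)$. For $K\ge2$, the problem is explored numerically in [1], through an approximation stated as a conjecture. The obstacle is that the stationary distribution is known explicitly only for a one-seat lounge. We know of no later work on this problem.

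We treat the original system for every $K$, and prove the following.

1. An LF is beneficial exactly when $\omega$ is below an explicit threshold $\overline\omega$. Just below it, the optimal lounge has one seat, and the optimal capacity can only grow as $\omega$ decreases.
2. If $(1-\rho)K<1/3$, the weight below which at least $B$ seats are optimal satisfies explicit two-sided bounds. Their ratio tends to one as $(1-\rho)K\to0$.
3. For all parameters, an explicit rule gives the optimal capacity within $C/(1-\rho)$ seats. At a fixed load, this error is bounded uniformly in $\nu$ and $\omega$.
4. Conjecture 1 of [1] holds, and the error is of exact order $\nu$.

Instead of solving for the stationary distribution, we bound its tail probabilities between two explicit expressions. Working with the tails of a monotone chain is in the spirit of Siegmund duality [6]. Comparing nested designs through ratios of marginal costs is the idea behind the marginal productivity index [7]. No result of [6] or [7] is needed in the proofs.

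## II. Queueing system with lounge facility

Customers arrive as a Poisson process of rate $\lambda>0$, and a single server works at exponential rate $\mu$. Let $Q$ be the queue length, including the customer in service, and let $L$ be the lounge size. Each lounge customer moves to the queue at exponential rate $\nu>0$. The assumptions are those of [1]:

**A.1** Whenever the queue would become empty while $L>0$, one lounge customer is transferred to it at once.

**A.2** $\rho:=\lambda/\mu<1$.

Throughout, we write

$$
\varepsilon=1-\rho,\qquad g=\frac{\rho}{\varepsilon},\qquad \delta=\frac{\nu}{\mu},\qquad \kappa=\frac{\mu-\lambda}{\nu}=\frac{\varepsilon}{\delta},\qquad K=\lceil\kappa\rceil .
$$

In the proofs, time is scaled so that $\mu=1$.

## III. Decisions of bounded-rational customers

Waiting costs $\alpha$ per unit time in the queue and $\beta<\alpha$ in the lounge. An arriving customer compares the estimate $\alpha Q/\mu$ for the queue with the estimate $\beta/\nu+(\alpha/\mu)(Q+L-\kappa)^+$ for the lounge. By [1, Theorem 1], the result is a threshold rule:

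$$
\text{enter the lounge if and only if } Q>A \text{ and } L<B. \tag{1}
$$

As in the design problem of [1], we use the integer thresholds $A=\lfloor\mu\beta/(\alpha\nu)\rfloor$ and $B=\lceil\kappa-A\rceil=K-A$. We call $B$ the *capacity* of the lounge. Rule (1) is all that we need about the customers.

## IV. Analysis

Sub-sections IV-A and IV-B apply to arbitrary integers $A\ge0$ and $B\ge1$.

### A. M/M/1 connection and tail probabilities

As observed in [1], $N=Q+L$ evolves as an M/M/1 queue. Hence the chain is positive recurrent, and its stationary law $\pi$ satisfies $P(N=n)=\varepsilon\rho^n$. Define

$$
t(j,k)=P(N=j+k,\ L\ge k).
$$

The boundary values are

$$
t(j,0)=\varepsilon\rho^j,\qquad t(j,B+1)=0,\qquad t(0,k)=0\quad(k\ge1). \tag{2}
$$

The stationary probabilities are recovered from

$$
\pi_{q,l}=t(q,l)-t(q-1,l+1),\qquad q\ge1,\ l\ge0. \tag{3}
$$

Fix $j\ge1$ and $1\le k\le B$, and consider the set $\{N=j+k,\ L\ge k\}$. The chain leaves it at every arrival or service, and also at rate $k\delta$ from the state $(j,k)$. It enters the set in three ways:

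- by a service from $\{N=j+k+1,\ L\ge k\}$;
- by an arrival from $\{N=j+k-1,\ L\ge k\}$;
- if $j>A$, by an arrival in the state $(j,k-1)$.

Equating the flows and using (3) gives

$$
\begin{aligned}
(1+\rho+k\delta)\,t(j,k)={}&t(j+1,k)+k\delta\,t(j-1,k+1)\\
&+\rho\,t(j-1,k)\mathbb 1_{j\le A}+\rho\,t(j,k-1)\mathbb 1_{j>A}.
\end{aligned} \tag{4}
$$

### B. Bounds for arbitrary $B$

For $z\ge0$, define

$$
v_0(z)=0,\qquad v_1(z)=1,\qquad v_{j+1}(z)=(1+\rho+z)v_j(z)-\rho v_{j-1}(z). \tag{5}
$$

Put $u_j=v_j-\rho v_{j-1}$. Then

$$
u_1=1,\qquad u_{j+1}=u_j+zv_j,\qquad v_j=\sum_{i=1}^j\rho^{j-i}u_i. \tag{6}
$$

Thus $u_j$ is positive and non-decreasing in $j$. Also, $v_j(z)$ is a polynomial with non-negative coefficients, and $v_j(0)=(1-\rho^j)/\varepsilon$. Let

$$
y_j(a,z)=\begin{cases}\rho^a v_j(z)/v_a(z),& j\le a,\\ \rho^j,& j\ge a,\end{cases}
\qquad\qquad p_k=\prod_{i=1}^k\frac1{1+i\delta}.
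$$

**Lemma 1. [Tail bounds]** *For $j\ge1$ and $1\le k\le B$,*

$$
p_k\,\varepsilon\rho^k\,y_j(A+1,k\delta)\ \le\ t(j,k)\ \le\ \varepsilon\rho^k\,y_j(A+1,0). \tag{7}
$$

*If $B=1$, the lower bound is an equality.*

*Proof.* For a summable array $f$ with the boundary values (2), let $Hf$ be the left side of (4) minus the right side, with $f$ in place of $t$. We claim that $Hf\le Hf'$ implies $f\le f'$.

Indeed, $d=(f-f')^+$ satisfies (4) with "$\le$" and zero boundary values. Sum these inequalities over $j\ge1$ and $1\le k\le B$. Each $d(j,k)$ has coefficient $1+\rho+k\delta$ on the left, and total coefficient at most $1+\rho+(k-1)\delta$ on the right. Hence $\delta\sum d\le0$, and $d=0$.

If $f$ is the lower bound in (7), direct substitution gives

$$
Hf(j,k)=-k\delta f(j-1,k+1)\le0,
$$

and this vanishes when $B=1$. If $f$ is the upper bound, then

$$
Hf(j,k)=k\delta\,[f(j,k)-f(j-1,k+1)]\ge0,
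$$

because $\rho y_{j-1}(a,0)\le y_j(a,0)$. Since $Ht=0$, the lemma follows. ∎

The equality for $B=1$ is the distribution found in [1, (15)]. We will often use two consequences of (7):

$$
t(j,k)\le\varepsilon\rho^{\,k+\max(j,A+1)},\qquad\qquad t(j,k)\ge p_k\,\varepsilon\rho^{j+k}\quad(j>A). \tag{8}
$$

### C. Small $\nu$-approximation

Let $t^0(j,k)=\varepsilon\rho^k y_j(A+1,0)$ for all $k\ge1$, and let $t^0(j,0)=\varepsilon\rho^j$. Substituting $t^0$ in (3) gives the stationary law $\pi^{(0)}$ of the approximating system, computed in [1, (28)]. That system has $\nu=0$ and $B=\infty$, and $\pi^{(0)}$ is supported on $\{Q\le A+1\}$.

Conjecture 1 of [1] asserts convergence to $\pi^{(0)}$ as $\nu\to0$ with $\beta/\nu$ fixed, so that $A$ is fixed.

**Theorem 1. [Approximation error]** *Fix $\lambda<\mu$ and $A$, and let $B=K-A$. Then $\|\pi^{(\nu)}-\pi^{(0)}\|_1=\Theta(\nu)$ as $\nu\to0$.*

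*Proof.* By (3) and (7), the norm is at most $2\sum_{j,k\ge1}(t^0-t)(j,k)$.

We have $p_k\ge1-k^2\delta$. Also, with $a=A+1$,

$$
\frac{y_j(a,z)}{y_j(a,0)}\ge \frac{v_a(0)}{v_a(z)}\ge1-cz
$$

for a constant $c=c(\rho,A)$. Hence $t^0-t\le(1+c)k^2\delta\,t^0$ for $k\le B$, and these levels contribute $O(\nu)$. The levels $k>B$ contribute $O(\rho^B)=o(\nu)$.

For the lower bound, balance the flows across the boundary of $\{Q\le A+1\}$. This gives $P(Q=A+2)\ge\delta\,\pi^{(\nu)}_{A+1,1}$. By the first part, $\pi^{(\nu)}_{A+1,1}\to\pi^{(0)}_{A+1,1}>0$. ∎

## V. Lounge design problem

The system chooses a *design* $A\in\{0,\dots,K\}$, whose capacity is $B=K-A$. The design $A=K$ is the no-LF option. Given $\omega>0$, the cost is

$$
G(A)=E[Q^2+\omega L^2],\qquad G_o:=G(K)=E[N^2].
$$

Define the threshold

$$
\overline\omega=1+2(K-\kappa)+\frac{2\,(K\kappa+g\,v_K)}{v_K+\kappa\,(v_K-\rho v_{K-1}-1)}, \tag{9}
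$$

where $v_j=v_j(\delta)$ is given by (5). For $0\le A\le K-1$, define $W(A)=M(A)/D(A)$, where

$$
M(A)=\frac{2A}{1-e^{-A/\kappa}}-2\kappa,\qquad D(A)=1+\bigl(1+e^{-A/\kappa}\bigr)\frac{\rho-\rho^{K-A}}{1-\rho}, \tag{10}
$$

and $M(0)=0$. Let $\widehat A$ be the smallest such integer $A$ with $W(A)\ge\omega$, and let $\widehat A=K$ if there is none.

**Theorem 2. [Optimal LF at every load]** *Let $0<\lambda<\mu$ and $\nu>0$. There are critical weights*

$$
\infty=\omega_0>\omega_1>\omega_2\ge\dots\ge\omega_K>\omega_{K+1}=0
$$

*such that $B$ is the unique optimal capacity whenever $\omega_{B+1}<\omega<\omega_B$. Moreover:*

*(i) $\omega_1=\overline\omega$. Thus some LF is strictly better than no LF if and only if $\omega<\overline\omega$.*

*(ii) If $\xi:=1-3(1-\rho)K>0$, then for $1\le B\le K$,*

$$
\xi\,\frac{4-2\rho}{(1-\rho)(2B-1)}\ \le\ 1+\omega_B\ \le\ \frac1\xi\,\frac{4-2\rho}{(1-\rho)(2B-1)}.
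$$

*(iii) There is an absolute constant $C$ such that, for every $\omega>0$, every optimal design $A^*$ satisfies*

$$
|A^*-\widehat A|\le \frac{C}{1-\rho}.
$$

When $\mu-\lambda\le\nu$, we have $K=1$, and (9) becomes $3+2g=(3-\rho)/(1-\rho)$. So [1, Theorem 2] is the case $K=1$ of part (i).

The proof occupies the next four sub-sections. It starts from the identities

$$
L^2=\sum_{k=1}^L(2k-1),\qquad N^2-Q^2=\sum_{k=1}^L\bigl(2(N-k)+1\bigr).
$$

They give $G(A)=G_o+\omega X_A-Y_A$, where

$$
X_A=\sum_{j,k\ge1}(2k-1)\,t(j,k),\qquad Y_A=\sum_{j,k\ge1}(2j+1)\,t(j,k), \tag{11}
$$

and $X_K=Y_K=0$.

### A. Critical weights

**Lemma 2. [One more seat]** *Let $A\le K-1$. The stationary states $(Q,L)$ of design $A$ and $(Q',L')$ of design $A+1$ can be coupled so that $Q+L=Q'+L'$ and $\Delta:=L-L'\in\{0,1\}$. Consequently,*

$$
X_A-X_{A+1}=E[\Delta(2L-1)]>0,\qquad Y_A-Y_{A+1}=E[\Delta(2Q+1)]>0. \tag{12}
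$$

*Proof.* Start both systems empty, and use the same arrivals and services. Share $L'$ return clocks, and give the first system one extra clock when $\Delta=1$. Returns then preserve $\Delta\in\{0,1\}$.

A service applies the map $l\mapsto\min(l,(N-2)^+)$ to both lounges. This map is non-decreasing and 1-Lipschitz, so it also preserves the property.

Consider an arrival. If $\Delta=0$, entry to the lounge under design $A+1$ implies entry under design $A$. If $\Delta=1$, then $(Q',L')=(Q+1,L-1)$, and the two decisions agree by (1).

The joint chain regenerates when $N=0$, so it has a stationary law, and the identities in (12) follow. Both expectations are positive: $L=B$ forces $\Delta=1$, and $P(L=B)>0$ by (8). ∎

For $A<A'$, put

$$
r(A,A')=\frac{Y_A-Y_{A'}}{X_A-X_{A'}}>0 .
$$

Design $A$ is strictly better than $A'$ when $\omega<r(A,A')$, and strictly worse when $\omega>r(A,A')$. For $1\le B\le K$, define

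$$
\omega_B=\max_{A\le K-B}\ \min_{A'>K-B}\ r(A,A'). \tag{13}
$$

These numbers are positive and non-increasing in $B$.

If $\omega<\omega_B$, some design of capacity at least $B$ strictly beats every design of capacity below $B$. If $\omega>\omega_B$, every design of capacity at least $B$ is strictly beaten by one of capacity below $B$. This proves the first assertion of Theorem 2, apart from the strict inequality $\omega_1>\omega_2$, which is obtained next.

### B. Whether to provide the LF

By (13), $\omega_1=\max_{A<K}Y_A/X_A$, and for $K\ge2$ we have $\omega_2\le\max_{A\le K-2}Y_A/X_A$. Hence part (i) and the inequality $\omega_1>\omega_2$ follow from the next lemma.

**Lemma 3. [The one-seat lounge tolerates the largest weight]** *We have $Y_{K-1}/X_{K-1}=\overline\omega$, and $Y_A/X_A<\overline\omega$ for every $A\le K-2$.*

*Proof.* In this proof, $u_j$ and $v_j$ are evaluated at $z=\delta$, and $y_j=y_j(K,\delta)$. Let $Z$ be geometric, with $P(Z=n)=\varepsilon\rho^n$ for $n\ge0$. Its mean is $g$ and its variance is $g(g+1)$.

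*Step 1: one seat.* Put $s=\sum_j jy_j/\sum_j y_j$. By the equality case of Lemma 1, $Y_{K-1}/X_{K-1}=2s+1$.

By (6), $y_j$ is proportional to $\sum_{i\le\min(j,K)}u_i\rho^{j-i}$. This is the convolution of $(u_i)_{i\le K}$ with the law of $Z$, up to a constant. Since $u_i$ is non-decreasing,

$$
s=g+\sigma,\qquad \sigma=\frac{\sum_{i\le K}i\,u_i}{\sum_{i\le K}u_i}\in\Bigl[\frac{K+1}2,\ K\Bigr]. \tag{14}
$$

To obtain (9), let $U=\sum_{i\le K}u_i$, and use the weights $v_j$ for $j<K$ and $v_K\rho^{j-K}$ for $j\ge K$. Their total is $U/\varepsilon$. Since $v_j=(u_{j+1}-u_j)/\delta$, computing their total and their first moment directly gives

$$
U=\kappa(u_K-1)+v_K,
$$

$$
sU=\kappa(Ku_K-U)+(K+g)v_K=(K-\kappa)U+K\kappa+gv_K .
$$

Thus $2s+1=\overline\omega$.

Now let $A\le K-2$. Then $B\ge2$ and $\kappa>1$, so $\delta<\varepsilon<1$ and $p_2>1/6$. By (11),

$$
\tfrac12\,(Y_A-\overline\omega X_A)=\sum_{j,k\ge1}t(j,k)(j-s_k),\qquad s_k=(2k-1)s+k-1. \tag{15}
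$$

We show that this sum is negative.

*Step 2: the level $k=1$.* Write $t_j=t(j,1)$. Since $t(j,0)\ge t(j-1,1)$, equation (4) gives

$$
(1+\rho+\delta)t_j\ge t_{j+1}+\rho t_{j-1}\qquad(j\ge1).
$$

Together with (5), this yields

$$
t_{j+1}v_j-t_jv_{j+1}\le\rho\,(t_jv_{j-1}-t_{j-1}v_j).
$$

The right side is zero for $j=1$. By induction, $t_j/v_j$ is non-increasing.

Let $\tilde t_j=t_j$ for $j\le K$, and $\tilde t_j=t_K\rho^{j-K}$ for $j>K$. Then $\tilde t_j/y_j$ is non-increasing. As $\sum_j y_j(j-s)=0$, it follows that $\sum_j\tilde t_j(j-s)\le0$.

For $j>K$, both $t_j$ and $\tilde t_j$ lie between $p_1\varepsilon\rho^{j+1}$ and $\varepsilon\rho^{j+1}$, by (8). Therefore

$$
\sum_j t_j(j-s)\le\frac{\delta}{1+\delta}\,\rho^{K+2}\,E\,|K+1+Z-s| .
$$

By (14), the expectation is at most

$$
E|Z-g|+\frac{K+1}{2}\le g+1+\frac K2 .
$$

Also, $\rho\delta/(1+\delta)=p_2\,\rho\delta(1+2\delta)\le3p_2\rho\varepsilon\le\frac34p_2$. Hence

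$$
\sum_j t(j,1)(j-s_1)\le\tfrac34\,p_2\,\rho^{K+1}\Bigl(g+1+\frac K2\Bigr). \tag{16}
$$

*Step 3: positive terms with $k\ge2$.* For real $x\ge0$, let $n=\lfloor x\rfloor+1$. Then

$$
E(Z-x)^+=\rho^n(n-x+g)\le\rho^x(g+1).
$$

Next, $k+s_k=(2k-1)(s+1)$. By (14) and $\rho^{1/\varepsilon}\le e^{-1}$, we have $\rho^{s+1}\le e^{-1}\rho^{(K+1)/2}$. Using $t(j,k)\le\varepsilon\rho^{j+k}$, we obtain

$$
\begin{aligned}
\sum_{k\ge2}\sum_jt(j,k)(j-s_k)^+&\le(g+1)\rho^{K+1}\sum_{k\ge2}e^{-(2k-1)}\\
&\le0.06\,(g+1)\rho^{K+1}.
\end{aligned}\tag{17}
$$

*Step 4: negative terms with $k=2$.* Since $K-1>A$, (8) and (14) give

$$
\begin{aligned}
\sum_jt(j,2)(s_2-j)^+&\ge p_2\sum_{j\ge K-1}\varepsilon\rho^{j+2}(s_2-j)\\
&=p_2\rho^{K+1}(3s+2-K-g)\\
&\ge p_2\rho^{K+1}\Bigl(2g+\frac K2+\frac72\Bigr).
\end{aligned}\tag{18}
$$

Adding (16) and (17) and subtracting (18), the sum in (15) is at most

$$
(g+1)\rho^{K+1}\Bigl(0.06-\tfrac54p_2\Bigr)<0 .\qquad∎
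$$

*Remark.* If $B$ is computed before $A$ is rounded, designs with $A+B=K-1$ can also occur. They do not change the threshold $\overline\omega$. Steps 2–4 use only $A\le K-2$ and $B\ge2$. If instead $B=1$, then $\tilde t=t$, and Step 2 gives $Y\le\overline\omega X$.

### C. At high load factors

*Proof of Theorem 2(ii).* For $K=1$, the claim follows from part (i). Let $K\ge2$. Then $\delta<\varepsilon/(K-1)$, so

$$
\rho^{K-1}p_K\ge1-\varepsilon(K-1)-\delta\,\frac{K(K+1)}2\ge\xi .
$$

Fix $A\le K-1$ and $B=K-A$, and write $w_A=r(A,A+1)$. By (12),

$$
1+w_A=\frac{2E[\Delta N]}{E[\Delta(2L-1)]},\qquad \{L=B\}\subset\{\Delta=1\}\subset\{N\ge2\}.
$$

We have $P(N\ge2)=\rho^2$ and $E[N;N\ge2]=\rho^2(2+g)$. Summing the lower bound in (8) over $j>A$ gives

$$
P(L=B)\ge p_B\rho^{K+1}\ge\xi\rho^2,
$$

$$
E[N;L=B]\ge p_B\rho^{K+1}(K+1+g)\ge\xi\rho^2(2+g).
$$

It follows that

$$
\xi\,\frac{2(2+g)}{2B-1}\le1+w_A\le\frac1\xi\,\frac{2(2+g)}{2B-1}.
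$$

Each $r(A,A')$ is a weighted average of $w_A,\dots,w_{A'-1}$. So (13) implies

$$
\min_{K-B\le A<K}w_A\le\omega_B\le\max_{A\le K-B}w_A .
$$

Since $2(2+g)=(4-2\rho)/(1-\rho)$, the claim follows. ∎

### D. When large lounges are acceptable

We now prove part (iii). In this sub-section, all constants in $O(\cdot)$ are absolute.

If $\kappa<1/\varepsilon$, then $K\le2/\varepsilon$ and there is nothing to prove. We therefore assume

$$
\gamma:=\frac1{\varepsilon\kappa}=\frac{\delta}{\varepsilon^2}\le1 .
$$

Put

$$
I(A)=\kappa\bigl(1-e^{-A/\kappa}\bigr),\qquad c_r(B)=\varepsilon\sum_{k=1}^B\binom{k-1}{r}\rho^{k-1}\le\varepsilon^{-r}.
$$

We will use the identities

$$
\begin{gathered}
\int_0^Ae^{-x/\kappa}dx=I(A),\qquad 2\int_0^Ae^{-2x/\kappa}dx=I(A)\bigl(1+e^{-A/\kappa}\bigr),\\
2\int_0^A(A-x)e^{-x/\kappa}dx=I(A)M(A).
\end{gathered}\tag{19}
$$

**Lemma 4. [Uniform cost estimates]** *Assume $\gamma\le1$. For $0\le A\le K$ and $B=K-A$,*

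$$
\begin{aligned}
\rho^{-A-2}X_A&=I(A)\bigl[c_0(B)+(1+e^{-A/\kappa})c_1(B)\bigr]+O(\varepsilon^{-2}),\\
\rho^{-A-2}Y_A&=I(A)M(A)\,c_0(B)+O\bigl((A+\varepsilon^{-1})\,\varepsilon^{-1}\bigr).
\end{aligned}
$$

*Proof.* The case $A=K$ is trivial, so let $A<\kappa$. For $r=0,1,2$, define

$$
T_r(j)=\rho^{-A-2}\sum_{k=1}^B\binom{k-1}{r}t(j,k).
$$

The two quantities to be estimated are $\sum_j(T_0(j)+2T_1(j))$ and $\sum_j(2j+1)T_0(j)$. By (8),

$$
0\le T_r(j)\le\varepsilon^{-r}\rho^{(j-A-1)^+}. \tag{20}
$$

Hence the terms with $j>A$ are absorbed in the stated errors. If $A<1/\varepsilon$, so are the remaining terms and the main terms. We may thus assume $A\ge1/\varepsilon$.

Fix $r\in\{0,1\}$ and put $z=(r+1)\delta$. From (8) and $1-p_k\le\delta k^2$,

$$
T_r(A+1)=c_r(B)+O(\gamma\varepsilon^{-r}). \tag{21}
$$

For $1\le j\le A$, multiply (4) by $\binom{k-1}{r}$ and sum over $k$. This gives

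$$
(1+\rho+z)T_r(j)=T_r(j+1)+\rho T_r(j-1)+z\,[T_{r+1}(j-1)-T_{r+1}(j)].
$$

For $1\le j\le A+1$, set

$$
f(j)=\varepsilon^{-1}\bigl[T_r(j)-\rho T_r(j-1)-zT_{r+1}(j-1)\bigr].
$$

The preceding equation then reads

$$
f(j+1)-f(j)=\frac{r+1}{\kappa}\,T_r(j),\qquad 1\le j\le A. \tag{22}
$$

Thus $f$ is non-decreasing, its increments are $O(\varepsilon^{-r}/\kappa)$, and $f(1)\ge0$. Inverting the definition of $f$ and using (20), we get

$$
\begin{aligned}
T_r(j)&=\sum_{i=1}^j\rho^{j-i}\bigl[\varepsilon f(i)+zT_{r+1}(i-1)\bigr]\\
&=(1-\rho^j)f(j)+O(\gamma\varepsilon^{-r}).
\end{aligned}
$$

Take $j=A+1$, for which $1-\rho^j\ge1-e^{-1}$. This shows that $0\le f(j)\le f(A+1)=O(\varepsilon^{-r})$ for all $j\le A+1$. Therefore

$$
T_r(j)=f(j)+O\bigl(\varepsilon^{-r}(\gamma+\rho^j)\bigr),\qquad1\le j\le A+1. \tag{23}
$$

Insert (23) in (22) and iterate backwards from $A+1$. Since $\sum_{j\le A}(\gamma+\rho^j)/\kappa\le2\gamma$, we obtain

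$$
f(j)=\Bigl(1+\frac{r+1}\kappa\Bigr)^{-(A+1-j)}f(A+1)+O(\gamma\varepsilon^{-r}).
$$

For $x\in[A-j,A-j+1]$, the power on the right equals $e^{-(r+1)x/\kappa}+O(1/\kappa)$, and $1/\kappa\le\gamma$. Combining this with (21) and (23) gives, for $1\le j\le A$,

$$
T_r(j)=c_r(B)\,e^{-(r+1)x/\kappa}+O\bigl(\varepsilon^{-r}(\gamma+\rho^j)\bigr).
$$

Finally, $2j+1=2(A-x)+O(1)$ and $\sum_{j\le A}(\gamma+\rho^j)\le2/\varepsilon$. Integrate over $x$, sum over $j$, and apply (19). ∎

*Proof of Theorem 2(iii).* Write $M(A)=A+A\coth(A/(2\kappa))-2\kappa$. Since $x\coth x$ increases for $x>0$, we have $M'\ge1$. By (19), $M(A)\le2A$. The function $D$ is non-increasing, and $1\le D\le2/\varepsilon$. Hence $W$ is strictly increasing, and $W(A)\ge\varepsilon A/2$.

*Step 1: comparing designs $m=\lceil1/\varepsilon\rceil$ seats apart.* Let $1/\varepsilon\le A\le K-m$ and $B=K-A$. The integrals (19) show what happens when $A$ is replaced by $A+m$. The functions $I(A)$ and $I(A)(1+e^{-A/\kappa})$ change by $O(1/\varepsilon)$, and $I(A)M(A)$ changes by $O(A/\varepsilon)$.

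Also, for $b\ge1$,

$$
c_0(b)-\rho c_0(b-1)=\varepsilon,\qquad c_1(b)-\rho c_1(b-1)=\rho-\rho^b .
$$

Telescoping these relations and using $1-\rho^m\ge1-e^{-1}$, Lemma 4 gives

$$
\begin{aligned}
X_A-X_{A+m}&=\rho^{A+2}(1-\rho^m)\bigl[I(A)\widetilde D+O(\varepsilon^{-2})\bigr],\\
Y_A-Y_{A+m}&=\rho^{A+2}(1-\rho^m)\bigl[I(A)M(A)+O(A/\varepsilon)\bigr],
\end{aligned}
$$

where

$$
\widetilde D=\sum_{i=0}^{m-1}\frac{\varepsilon\rho^i}{1-\rho^m}\Bigl[1+\bigl(1+e^{-A/\kappa}\bigr)\frac{\rho-\rho^{B-i}}{\varepsilon}\Bigr].
$$

This is a weighted average, so $D(A+m-1)\le\widetilde D\le D(A)$. Since $B\ge m$, the $i$th bracket is at least $(1-\rho^{m-i})/\varepsilon$. Therefore

$$
\widetilde D\ge\frac1\varepsilon-\frac{m}{\rho^{-m}-1}\ge\frac1\varepsilon\Bigl(1-\frac1{e-1}\Bigr)\ge\frac{0.4}{\varepsilon}.
$$

Moreover, $I(A)\ge A/2$ because $A<\kappa$. The relative error in $X_A-X_{A+m}$ is thus $O(1/(\varepsilon A))$.

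It follows that there are absolute constants $C_0,C_1\ge1$ such that, with $n=\lceil C_1/\varepsilon\rceil$,

$$
\frac{M(A)-n}{D(A)}\le r(A,A+m)\le\frac{M(A)+n}{D(A+m-1)} \tag{24}
$$

whenever $\max(C_0/\varepsilon,n)\le A\le K-m$. Put $A_0=\max(C_0/\varepsilon,n)$, which is $O(1/\varepsilon)$.

*Step 2: $A^*\le\widehat A+O(1/\varepsilon)$.* Let $A=A^*-m$. If $A<A_0$, the claim is immediate. Otherwise, optimality of $A^*$, (24) and $M'\ge1$ give

$$
\omega\ge r(A,A^*)\ge W(A-n).
$$

Since $W$ is strictly increasing, $\widehat A\ge A^*-m-n$.

*Step 3: $\widehat A\le A^*+O(1/\varepsilon)$.* We may assume $A^*+m+n\le K-1$, since $\widehat A\le K$. If $A^*\ge A_0$, optimality and (24) give

$$
\omega\le r(A^*,A^*+m)\le W(A^*+m+n),
$$

so $\widehat A\le A^*+m+n$.

Suppose instead that $A^*<A_0$. By (20), $Y_{A^*}=O(\rho^{A^*+2}\varepsilon^{-2})$. For $k\le1/\varepsilon$, we have

$$
p_k\ge e^{-\delta k^2}\ge e^{-1},\qquad \rho^{k-1}\ge\rho^g\ge e^{-1}.
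$$

The capacity is at least $m$, so (8) gives

$$
X_{A^*}\ge\sum_{k\le1/\varepsilon}(2k-1)\,p_k\,\rho^{A^*+1+k}\ge e^{-2}\rho^{A^*+2}\lfloor1/\varepsilon\rfloor^2 .
$$

Now $G(A^*)\le G_o$ forces $\omega\le Y_{A^*}/X_{A^*}=O(1)$. Hence $\widehat A\le\lceil2\omega/\varepsilon\rceil=O(1/\varepsilon)$. This completes the proof of Theorem 2. ∎

### E. Consequences for the design

*Dependence on the load.* By (14),

$$
\frac{1+\rho}{1-\rho}+K+1\ \le\ \overline\omega\ \le\ \frac{1+\rho}{1-\rho}+2K .
$$

The threshold increases with $\rho$ in the regime of [1, Theorem 2], but it is not monotone in general. Take $\mu=2.5$ and $\nu=0.1$, the values used in the experiments of [1]. Then $\overline\omega>18$ at $\rho=0.4$, $\overline\omega\approx15.3$ at $\rho=0.8$, and $\overline\omega=51$ at $\rho=0.96$.

*Large lounges at high load.* By part (ii), the design $A^*=0$, with all $K$ seats, is uniquely optimal whenever

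$$
(1+\omega)(2K-1)(1-\rho)<\xi\,(4-2\rho).
$$

For fixed $\omega$, this holds as soon as $(1-\rho)K$ is small enough, and it allows $K\to\infty$ as $\rho\to1$. A high load alone therefore does not make a small lounge optimal. The single seat in [1, Theorem 2] comes from the customers' acceptance limit $K=1$.

*Small return rates.* For fixed $\rho$ and $\omega$, the optimum can be identified without the error term of part (iii).

**Corollary 1.** *Fix $\lambda<\mu$ and $\omega>0$. For all sufficiently small $\nu$, every optimal design maximizes, over integers $A\ge0$, the function*

$$
\Gamma(A)=\frac{(A+1)\rho^{A+2}}{1-\rho^{A+1}}\Bigl[A+2-(\omega-1)\frac{1+\rho}{1-\rho}\Bigr].
$$

*Proof.* As in (14), the weights $y_j(a,0)$ have total $a\rho^a/(1-\rho^a)$ and mean $g+(a+1)/2$. By (7), (11) and dominated convergence, $G_o-G(A)\to\Gamma(A)$ as $\nu\to0$, for each fixed $A$.

By (8), $G_o-G(A)\le Y_A\to0$ as $A\to\infty$, uniformly in $\nu$. Since $\max\Gamma>0$, the optimal designs stay in a fixed finite set for small $\nu$. On that set the convergence is uniform, which proves the claim. ∎

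## VI. Conclusions

In the model of [1], the question of whether to provide a lounge now has an exact answer for all stable parameters. It is decided by the one-seat design, however many seats the customers would accept. Below the threshold (9), the optimal capacity is monotone in the congestion weight. It is given by an explicit rule up to $O(1/(1-\rho))$ seats, and its critical weights are determined asymptotically when $(1-\rho)K\to0$.

Two questions remain open. We have not obtained closed forms for $\omega_B$ with $B\ge2$, and our capacity estimates are least informative when $(1-\rho)K$ is of order one. We also do not know whether these weights are always distinct, that is, whether every capacity is uniquely optimal for some $\omega$.
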